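# The Random Impact Limit of Extrapolated Hard Thresholding Algorithms for Composite $\ell_0$ Penalized Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrapolated hard thresholding algorithm of Wu, Wei and Bian discretizes an inertial system with dry friction and Hessian-driven damping. We ask what the algorithm converges to when its time step $h$ tends to zero and the other parameters stay fixed. With exact gradients there is in general no limit. With independent gradient errors of size $\sigma_h$, where $h^{1/2}\ll\sigma_h\ll h^{-1/2}$, the errors average out and yet the limit is random. Up to the first tangential contact with a coordinate hyperplane, the iterates converge to a process in which a coordinate reaching zero passes, is kicked, or stops, according to an explicit law that does not depend on the errors. The lower scale $h^{1/2}$ is sharp. If the positive and negative parts have different weights and the loss is strongly convex, almost every path without tangential contact has finite length and converges to an $\epsilon$-local minimizer, for every viscous damping. For the ordinary $\ell_0$ penalty, the limit process never stops a coordinate at zero.

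## 1 Introduction

This paper concerns the sparse optimization problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda_1\|x_+\|_0+\lambda_2\|x_-\|_0, \tag{1}$$
where $f$ has a Lipschitz gradient, $\lambda_1,\lambda_2>0$, and $\|x_+\|_0$ and $\|x_-\|_0$ count the positive and the negative entries of $x$. Equal weights give the usual $\ell_0$ penalty.

Iterative hard thresholding [2, 3] is a standard method for such problems, and several inertial versions have been studied. The general nonconvex analysis in [4] covers momentum coefficients below $1/2$. The method in [5] allows coefficients close to $1$, but reduces them when the support changes. Following the work of Adly and Attouch [6] on smooth objectives, recently continued in [7], Wu, Wei and Bian [1] discretized the inclusion
$$0\in\ddot x+\gamma\dot x+\epsilon\,\partial\|\dot x\|_1+\beta\nabla^2f(x)\dot x+\nabla f(x)+\lambda_1\partial\|x_+\|_0+\lambda_2\partial\|x_-\|_0 \tag{2}$$
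with a time step $h$. For convex $f$, $\epsilon>0$ and $\gamma\ge 1/h+(2\beta+h)L$, where $L$ is the Lipschitz constant of $\nabla f$, they proved finite length and convergence to an $\epsilon$-local minimizer. They also allowed gradient errors.

Inertial algorithms are often understood through their small step limits [8]. Here that link is missing. The condition on $\gamma$ excludes $h\to0$ for a fixed system. Moreover, the last two subdifferentials in (2) are cones, so (2) does not depend on the sizes of $\lambda_1$ and $\lambda_2$, whereas the algorithm does. This leads to our question: *which continuous dynamics does the algorithm approximate?*

Related work in mechanics suggests a deterministic impact law. Projection schemes for unilateral constraints converge to motions with such a law [9]. A particle meeting a potential step is refracted or reflected with conservation of energy, and there are integrators that reproduce this [10]. Hard thresholding behaves differently. Its threshold and its steps both have size of order $h$, so the outcome of a crossing depends on where the last iterate falls within one step. We call this position the *phase*.

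To state the resulting law, put $\rho_j=\sqrt{2\lambda_j}$. For a coordinate approaching zero from the positive side, let $(\rho_{\rm in},\rho_{\rm out})=(\rho_1,\rho_2)$, and exchange the two for the negative side. Given an incoming speed $s>0$ and a phase $u\in[0,1]$, put $w=\rho_{\rm in}+us$. The outgoing speed is
$$\Phi(s,u)=\begin{cases}s,& w<s-\rho_{\rm out}&\text{(pass)},\\ w,& w\ge s-\rho_{\rm out}\ \text{ and }\ w>\rho_{\rm out}&\text{(kick)},\\ 0,&\text{otherwise}&\text{(stop)}.\end{cases} \tag{3}$$

The principle that a rapidly varying phase becomes uniform goes back to Poincaré and Hopf [11]. Random limits selected by vanishing noise are known for perturbed Hamiltonian systems [12] and nearly elastic collisions [13]. Our proof of uniformity uses a discrete Cameron–Martin–Girsanov shift, and the limit is a piecewise deterministic process in the sense of [14]. We know of no earlier small step limit for an inertial proximal method with a discontinuous penalty.

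Our contributions are the following.

1. Under random errors of size $h^{1/2}\ll\sigma_h\ll h^{-1/2}$, which includes every fixed positive variance, the iterates converge to the motion with impact law (3) and independent uniform phases. This holds in every dimension and without convexity, up to the first tangential contact (Theorem 4.1).
2. If $\sigma_h\ll h^{1/2}$, and in particular with exact gradients, no limit exists in general (Theorem 5.1).
3. For $\lambda_1\ne\lambda_2$ and strongly convex $f$, almost every path of the limit process without tangential contact has the convergence properties of [1], for every $\gamma>0$ (Theorem 6.1).
4. For $\lambda_1=\lambda_2$, no coordinate is ever stopped, and the process can oscillate forever (Theorem 6.2).

Section 2 collects the assumptions and a stability estimate. Section 3 constructs the limit process, and Section 4 proves convergence to it. Section 5 treats smaller errors. Section 6 studies the long-time behavior and gives two examples.

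## 2 Notations and preliminaries

We write $[n]=\{1,\dots,n\}$, $\Gamma(x)=\{i:x_i\neq0\}$ and $\rho=\max\{\rho_1,\rho_2\}$. The $i$th unit vector is $\mathbf e_i$. Soft thresholding $S_c(t)=\operatorname{sign}(t)(|t|-c)_+$ acts on vectors componentwise.

As in [1], $x$ is an *$\epsilon$-local minimizer* of (1) if $|\partial_if(x)|\le\epsilon$ for all $i\in\Gamma(x)$. For convex $f$ and $\epsilon=0$, these are exactly the local minimizers [1, Proposition 3.1].

We fix $\gamma>0$, $\beta\ge0$, $\epsilon\ge0$ and an initial state $(x^0,v^0)$ with $\Gamma(v^0)\subseteq\Gamma(x^0)$. The choice in [1] is $v^0=0$. The letter $C$ denotes constants that may depend on the data and on a time horizon $T$, but not on $h$. We assume throughout:

**(A1)** $\nabla f$ is $L$-Lipschitz. If $\beta>0$, then $\nabla^2f$ exists and is locally Lipschitz.

**(A2)** The errors are $e^k=\sigma_h\xi^k$, where the $\xi^k$ are independent copies of a centered, square integrable vector $\xi$. For $\|a\|\le1$, the relative entropy of the law of $\xi+a$ with respect to that of $\xi$ is at most $C\|a\|^2$.

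Least squares and logistic losses satisfy (A1). Vectors with independent Gaussian or Laplace entries satisfy (A2).

A *free motion with active set* $I\subseteq[n]$ is a pair $(X,V)$ with $\dot X=V$, with $X_i=V_i=0$ for $i\notin I$, and with
$$\dot V_i+\gamma V_i+\epsilon\eta_i+\beta[\nabla^2f(X)V]_i+\partial_if(X)=0,\qquad \eta_i\in\partial|V_i|,\quad i\in I. \tag{4}$$
This is a maximal monotone evolution with a locally Lipschitz perturbation of linear growth. Hence each initial state has a unique global, locally Lipschitz solution [15]. In integrated form, (4) reads
$$V_i(t)+\int_{t_0}^t(\gamma V_i+\epsilon\eta_i)=V_i(t_0)-\beta\big[\partial_if(X(t))-\partial_if(X(t_0))\big]-\int_{t_0}^t\partial_if(X). \tag{5}$$
A *$\nu$-solution* is defined in the same way, except that $V$ need only be bounded and measurable, and (5) holds with an error of norm at most $\nu$.

**Lemma 2.1.** *Let $(X,V)$ be a free motion and $(X',V')$ a $\nu$-solution with the same active set on $[t_0,t_1]$. Let $d_0$ be the distance between their initial states. Then*
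$$\sup_{[t_0,t_1]}\big(\|X-X'\|+\|V-V'\|\big)\le C(\nu+d_0),$$
*where $C$ depends only on the data and an upper bound for $t_1-t_0$.*

*Proof.* Let $W_i$ and $W_i'$ be the left sides of (5) for the two pairs, and let $d(t)=\max_{i\in I}\sup_{[t_0,t]}|W_i-W_i'|$. Then $V_i-V_i'=W_i-W_i'-J$, where $J(t_0)=0$ and
$$\dot J=\gamma(V_i-V_i')+\epsilon(\eta_i-\eta_i').$$
On $[t_0,t]$, the inequality $J>d(t)$ forces $V_i<V_i'$ and thus $\dot J\le0$. Likewise $J<-d(t)$ forces $\dot J\ge0$. Therefore $|J|\le d(t)$ and $|V_i(t)-V_i'(t)|\le2d(t)$.

The right side of (5) gives $d(t)\le C(\nu+d_0+\int_{t_0}^t\|V-V'\|)$. Gronwall's inequality finishes the proof. ∎

## 3 Characteristics of the impact process

**Definition 1.** Given an array $u=(u_{ij})_{i\in[n],\,j\ge1}$ with entries in $[0,1]$, start from $(x^0,v^0)$ with $I=\Gamma(x^0)$. Follow the free motion until one or more active coordinates reach zero.

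- If one of them has zero velocity, the construction ends. This time is the *grazing time* $\zeta$. If it never occurs, $\zeta=\infty$.
- Otherwise each of them undergoes an *impact*. At the $j$th impact of coordinate $i$, the velocity $V_i$ keeps its direction, and its modulus $s$ is replaced by $\Phi(s,u_{ij})$. After a stop, $i$ is removed from $I$. The free motion then resumes.

The *impact process* $X$ is obtained by taking an array $U$ of independent uniform variables.

By (3), every impact satisfies
$$\Phi(s,u)\le s+\rho,\qquad\text{and}\qquad \Phi(s,u)\ge\rho\ \text{ unless it is a stop}. \tag{6}$$

**Proposition 3.1.** *For each $T$, the state and the number of impacts on $[0,T\wedge\zeta)$ are bounded uniformly in $u$.*

*Proof.* On an interval where $V_i$ does not vanish, $X_i$ is strictly monotone and has at most one impact. Going back to the last zero of $V_i$, or to time $0$, we obtain from (4) and (6)
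$$|V_i(t)|\le|v_i^0|+\rho+\int_0^t\big(\beta L\|V\|+\|\nabla f(X)\|\big).$$
Gronwall's inequality bounds the state, and then $\|\dot V\|\le C$ between impacts. Between two impacts of one coordinate, its speed falls from at least $\rho$ to $0$. They are therefore at least $\rho/C$ apart. ∎

Thus impacts do not accumulate, and $X$ extends continuously to $\zeta$ when $\zeta<\infty$. The next result gives two settings in which grazing is exceptional.

**Proposition 3.2.** *We have $\zeta=\infty$ almost surely in each of the following cases.*

*(i) $\epsilon=0$, for Lebesgue almost every $(x^0,v^0)\in\mathbb R^{2n}$.*

*(ii) $n=1$, $\epsilon\ge0$ and $v^0=0$, for all but countably many $x^0$.*

*Proof.* (i) The free motion is the flow of a locally Lipschitz vector field on $E_I\cong\mathbb R^{2|I|}$, transversal to $\Sigma_i=\{x_i=0,\ v_i\ne0\}$. Flow boxes over $\Sigma_i$ are bi-Lipschitz. Hence a subset of $\Sigma_i$ is null in $\Sigma_i$ exactly when the flow lines through it fill a null set of $E_I$. The flow lines through the codimension two sets $\{x_i=v_i=0\}$ and $\{x_i=x_j=0\}$ also fill a null set.

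Suppose that a flight starts from an absolutely continuous law on $E_I$ or on some $\Sigma_i$. Its next contact, if any, is then almost surely an impact of a single coordinate, with an absolutely continuous incoming law.

A pass keeps the state, a kick replaces $v_i$ by a variable with a conditional density, and a stop projects the state onto $E_{I\setminus\{i\}}$. All three preserve absolute continuity. Start from an everywhere positive density. Induction, Proposition 3.1 and Fubini's theorem give (i).

(ii) If $V=0$ and $|f'(X)|\le\epsilon$, the free motion is constant from then on. At any other zero of $V$, the velocity changes sign strictly, in the direction determined by $f'(X)$. So the free motion is backward unique as long as it has not come to rest.

Consider free motions that reach $(0,0)$ in finite time. If $\epsilon>0$, the zeros of $V$ cannot accumulate, because $f'(X)$ alternates at them between values above $\epsilon$ and below $-\epsilon$. Thus $V$ has a fixed sign just before the final time, and there are at most two such orbits. If $\epsilon=0$, there is at most one.

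These orbits meet the two axes of the phase plane in a countable set. A pass does not alter the free motion. Grazing therefore requires that the initial state, or the state after some kick, belong to this set. The latter has probability zero. ∎

**Remark 1.** For $s\ge2\rho$ there is no stop, and a kick occurs when $w-s\in[-\rho_{\rm out},\rho_{\rm in}]$. Integration gives
$$\int_0^1\tfrac12\Phi(s,u)^2\,du-\tfrac12s^2=\tfrac12\rho_{\rm in}^2-\tfrac12\rho_{\rm out}^2+\frac{\rho_1^3+\rho_2^3}{6s}.$$
The first two terms on the right are the drop in the penalty, as in Newtonian refraction. The last term is energy created by the discretization, and it survives as $h\to0$.

## 4 Algorithm and its convergence analysis

The following is Algorithm 2 of [1] on $\mathbb R^n$, written in the variable $x$ and without the restriction on $\gamma$.

**Algorithm 1.** Set $x^{-1}=x^0-hv^0$. For $k=0,1,\dots$, compute
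$$v^k=\frac{x^k-x^{k-1}}h,\qquad g^k=-\beta\big(\nabla f(x^k)-\nabla f(x^{k-1})\big)-h\nabla f(x^k)+he^k,$$
$$x^{k+1}\in\arg\min_x\Big\{\lambda_1\|x_+\|_0+\lambda_2\|x_-\|_0+\epsilon\|x-x^k\|_1+\frac{1+h\gamma}{2h^2}\Big\|x-x^k-\frac{h(v^k+g^k)}{1+h\gamma}\Big\|^2\Big\}.$$
Ties in a coordinate are resolved in favor of zero.

Let $X^h$ be the piecewise linear path with $X^h(kh)=x^k$, and let $V^h=v^k$ on $((k-1)h,kh]$. Define the *trial velocity* and *trial point* by
$$\tilde v^k=\frac{S_{h\epsilon}(v^k+g^k)}{1+h\gamma},\qquad y^k=x^k+h\tilde v^k.$$
Equivalently,
$$\tilde v^k+h(\gamma\tilde v^k+\epsilon\eta^k)=v^k+g^k,\qquad \eta^k\in\partial\|\tilde v^k\|_1. \tag{7}$$
Put $\rho_j^h=\rho_j/\sqrt{1+h\gamma}$ and $J_h=[-h\rho_2^h,h\rho_1^h]$. We take $h$ so small that no nonzero entry of $x^0$ lies in $J_h$.

**Lemma 4.1.** *If $y_i^k\in J_h$, then $x_i^{k+1}=0$. Otherwise $x_i^{k+1}=y_i^k$.*

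*Proof.* Assume inductively that $x_i^k\notin J_h\setminus\{0\}$. After multiplication by $h^2/(1+h\gamma)$, the $i$th subproblem is the sum of the scaled penalty and a $1$-strongly convex function $q$ with minimizer $y=y_i^k$.

Suppose $y>0$. The only candidates are $0$ and $y$, and the scaled penalty at $y$ is $(h\rho_1^h)^2/2$. We have $q(0)-q(y)\ge y^2/2$, which settles the case $y>h\rho_1^h$. If $y\le h\rho_1^h$, the kink $x_i^k$ of $q$ lies outside $(0,y]$. Equality then holds, and $0$ is selected. The case $y<0$ is symmetric, and $y=0$ is immediate. ∎

Fix $T>0$ and suppose that $\sigma_h\sqrt h\to0$. Choose positive $\delta_h\to0$ with $\sigma_h\sqrt h/\delta_h\to0$. By Kolmogorov's inequality, the event
$$G_h=\Big\{\Big\|h\sum_{l\le k}e^l\Big\|\le\delta_h\ \text{ whenever }kh\le T+2\Big\}$$
has probability tending to $1$. We say that a trial value is *accepted* if $x_i^{k+1}=y_i^k$.

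**Lemma 4.2.** *For small $h$, the following hold on $G_h$ up to time $T+1$.*

*(i) $\|x^k\|+\|v^k\|+\|\tilde v^k\|\le M$, with $M$ independent of $h$.*

*(ii) If the trial values of coordinate $i$ are accepted at steps $k,\dots,k'-1$, where $k'\ge k$, then $|\tilde v_i^{k'}-v_i^k|\le C(k'-k+1)h+2\delta_h$.*

*(iii) If $x_i^k=v_i^k=0$, then coordinate $i$ remains zero.*

*(iv) While the trial values are accepted for $i\in I$ and the other coordinates rest at zero, $(X^h,V^h)$ is a $(Ch+2\delta_h)$-solution with active set $I$.*

*Proof.* Let $\varsigma\in\{\pm1\}$ and suppose $\varsigma v_i^{l+1}>0$. If the trial value is accepted, (7) gives $\varsigma v_i^{l+1}\le\varsigma(v_i^l+g_i^l)$. If not, then $x_i^{l+1}=0$, $x_i^l\notin J_h$ and $y_i^l\in J_h$. Hence $\varsigma\tilde v_i^l>0$ and
$$\varsigma v_i^{l+1}\le\varsigma\tilde v_i^l+\rho\le\varsigma(v_i^l+g_i^l)+\rho.$$
The second case occurs at most once while the velocity keeps its sign. Summing over such a stretch gives
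$$|v_i^k|\le|v_i^0|+\rho+2\delta_h+h\sum_{l<k}\big(\beta L\|v^l\|+\|\nabla f(x^l)\|\big).$$
The discrete Gronwall inequality and (7) prove (i). Summing (7) then proves (ii) and (iv). In case (iii), statement (ii) with $k'=k$ gives $|\tilde v_i^k|=o(1)$, so $y_i^k\in J_h$. ∎

An index $A$ is an *arrival* of coordinate $i$ if $x_i^A\ne0$ and $x_i^Ax_i^{A+1}\le0$. Its speed and phase are
$$s_h=|\tilde v_i^A|,\qquad \theta=\frac{|x_i^A|/h-\rho^h_{\rm in}}{s_h}\in(0,1].$$
Call $(s,u)$ *regular* if $s>0$, $0<u<1$ and $\rho_{\rm in}+us\notin\{s-\rho_{\rm out},\rho_{\rm out}\}$.

**Lemma 4.3.** *Let $h\to0$ along realizations in $G_h$. Suppose that the speed and phase of an arrival $A\le T/h$ converge to a regular pair $(s,u)$. If $\Phi(s,u)=0$, then $x_i^{A+2}=v_i^{A+2}=0$ for small $h$. Otherwise, at index $A+2$ the coordinate is on the opposite side and moves away from zero with speed $\Phi(s,u)+o(1)$.*

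*Proof.* We have $w_h:=|x_i^A|/h\to w=\rho_{\rm in}+us$. The trial point lies at signed distance $h(s_h-w_h)$ beyond zero.

If $w<s-\rho_{\rm out}$, it is accepted, and so is the next one. If $w>s-\rho_{\rm out}$, then $x_i^{A+1}=0$ and $|v_i^{A+1}|=w_h$. By Lemma 4.2(ii), the next trial point lies at distance $h(w+o(1))$ beyond zero. It is accepted if $w>\rho_{\rm out}$ and replaced by zero if $w<\rho_{\rm out}$. ∎

The main step is to show that the phases become independent and uniform. We first single out the arrivals that can be foreseen.

Let $A_{ij}\le\infty$ be the $j$th arrival of coordinate $i$, with $A_{i0}=-1$. For small $a>0$, let $\tau_{ij}$ be the first $k\le T/h$ such that
$$A_{i,j-1}<k\le A_{ij},\qquad a^3/2\le|x_i^k|\le a^3,\qquad -\operatorname{sign}(x_i^k)\,v_i^k\ge a.$$
Whether $\tau_{ij}=k$ is determined by $e^0,\dots,e^{k-1}$. Call $(i,j)$ *announced* if $\tau_{ij}$ exists and $A_{ij}<\infty$. In that case let $\theta_{ij}^{h,a}$ be the phase of $A_{ij}$. Fill the other entries of the array $\theta^{h,a}$ with auxiliary independent uniform variables.

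**Lemma 4.4.** *If also $\sigma_h/\sqrt h\to\infty$, there are $a_h\to0$ with $a_h^3/h\to\infty$ such that $\theta^{h,a_h}$ converges in law to $U$, in the product topology.*

*Proof.* Let $m\ne0$ be a finitely supported integer array, and put
$$\chi=\exp\Big(2\pi\sqrt{-1}\sum m_{ij}\theta_{ij}^{h,a}\Big).$$
It suffices to prove, for every small fixed $a$, that
$$\limsup_{h\to0}|\mathbb E\chi|\le C_m\,a. \tag{8}$$
A diagonal choice of $a_h$ then makes all nontrivial Fourier coefficients tend to zero.

If some pair in the support of $m$ is not announced, integration in its auxiliary variable gives zero. Split the remaining event according to which pair in the support arrives last, breaking ties by a fixed order. Let $E$ be the part where this pair is $(i,j)$, and write $\tau=\tau_{ij}$ and $A=A_{ij}$. We shall change the errors so that $\chi$ nearly changes sign on $E$, while the law of the errors hardly changes.

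*Step 1: the approach to zero.* Work on $G_h$, and suppose that $\tau$ exists. By Lemma 4.2(ii), until the arrival and for a time at most $2a^2$, the velocity of coordinate $i$ stays within $Ca^2+o(1)$ of $v_i^\tau$. Thus the arrival occurs within time $2a^2$, and
$$s_h=|v_i^\tau|\,(1+O(a)+o(1)). \tag{9}$$
By Lemma 4.2(i), we also have $(A-\tau)h\ge t_a:=a^3/(4M)$ for small $h$.

*Step 2: shifting one coordinate.* Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$c=\frac{|v_i^\tau|}{2|m_{ij}|},\qquad p^k=hc\operatorname{sign}(x_i^\tau)\,\psi\Big(\frac{(k-\tau)h}{t_a}\Big)\mathbf e_i,$$
$$b^k=\frac{p^k-p^{k-1}}h,\qquad \Delta^k=\nabla f(x^k+p^k)-\nabla f(x^k).$$
For $\tau\le k\le A$, define $D^k$ by
$$hD^k=(1+h\gamma)b^{k+1}-b^k+\beta(\Delta^k-\Delta^{k-1})+h\Delta^k. \tag{10}$$
On $G_h$, with constants depending on $a$, we have $b^k=O(h)$, $b^{k+1}-b^k=O(h^2)$ and $\Delta^k=O(h)$. If $\beta>0$, then (A1) and the formula $\Delta^k=\int_0^1\nabla^2f(x^k+tp^k)p^k\,dt$ give $\Delta^k-\Delta^{k-1}=O(h^2)$. Hence $\|D^k\|\le C_ah$ on $G_h$.

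Set $D^k=0$ whenever this bound fails, $kh>T+1$, $\tau$ does not exist, or $k\notin[\tau,A]$. Then $D^k$ is a function of $e^0,\dots,e^{k-1}$. Let $\hat e^k=e^k+D^k$, and use hats for the run driven by $\hat e$.

*Step 3: the cost of the shift.* The map $e\mapsto\hat e$ is triangular and hence invertible. Given its past, $\hat e^k$ has the law of $\sigma_h\xi$ translated by $D^k$. By the chain rule and (A2), the relative entropy of the law of $\hat e$ with respect to that of $e$ is at most
$$C\Big(\frac{T+1}h+1\Big)\Big(\frac{C_ah}{\sigma_h}\Big)^2=O(h/\sigma_h^2).$$
By Pinsker's inequality, the total variation distance tends to zero. Consequently,
$$\mathbb E[\hat\chi\,1_{\hat E}]=\mathbb E[\chi\,1_E]+o(1),\qquad \mathbb P(\hat E)=\mathbb P(E)+o(1). \tag{11}$$

*Step 4: the effect of the shift.* On $E\cap G_h$ we claim that $\hat x^k=x^k+p^k$ for $k\le A$. This is clear for $k\le\tau$. If it holds up to some $k\in[\tau,A]$, then (10) gives
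$$\hat v^k+\hat g^k=v^k+g^k+(1+h\gamma)b^{k+1}.$$
Only coordinate $i$ is affected. Its speed is at least $a/2$, so soft thresholding acts on it as a translation. Thus $\hat y^k=y^k+p^{k+1}$. For $k<A$, the shifted trial value lies on the same side and at least as far from zero, so it is accepted. This proves the claim.

The other coordinates have identical trial points through step $A$. Therefore all other pairs in the support of $m$ keep their announcements, arrivals and phases.

Let $\theta$ be the phase of $A$. At step $A$ the shift is complete, so
$$|\hat x_i^A|/h-\rho^h_{\rm in}=\theta s_h+c,$$
and the trial speed is still $s_h$. By (9), $c/s_h\le3/4$. If $\theta+c/s_h\le1$, then $\hat A=A$ and $\hat\theta=\theta+c/s_h$. Otherwise one more step is accepted. The next trial speed is $s_h+o(1)$ by (7), so $\hat A=A+1$ and $\hat\theta=\theta+c/s_h-1+o(1)$.

In both cases $(i,j)$ remains announced and last. Also, (9) gives $|m_{ij}|c/s_h=\frac12+O(a)+o(1)$. Hence
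$$E\cap G_h\subseteq\hat E,\qquad \hat\chi=-\chi+O(a)+o(1)\ \text{ on }E\cap G_h.$$
This inclusion and (11) show that $\mathbb P(\hat E\setminus(E\cap G_h))\to0$. The first identity in (11) now yields $\mathbb E[\chi1_E]=-\mathbb E[\chi1_E]+O(a)+o(1)$. Summing over the support of $m$ proves (8). ∎

We can now identify the limit.

**Theorem 4.1.** *Assume (A1), (A2) and*
$$\sigma_h/\sqrt h\to\infty,\qquad \sigma_h\sqrt h\to0.$$
*For every $T>0$ and every sequence $h\to0$, the paths $X^h$ and the impact process $X$ can be realized on one probability space so that*
$$\sup_{0\le t\le T\wedge\zeta}\|X^h(t)-X(t)\|\to0\quad\text{almost surely}.$$
*In particular, if $\zeta\ge T$ almost surely, then $X^h\to X$ in law in $C([0,T];\mathbb R^n)$.*

*Proof.* By Lemma 4.4 and Skorokhod's representation theorem, we may assume that $(\theta^{h,a_h},1_{G_h})\to(U,1)$ almost surely. Sample the runs from their conditional laws given these variables, and build $X$ from $U$.

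The incoming speed at impact $(i,j)$ does not depend on $U_{ij}$. By Fubini's theorem, all impacts are almost surely regular. Fix such a realization and a time $T'<T\wedge\zeta$ that is not an impact time. Let $t_1<\dots<t_N$ be the impact times before $T'$, and put $t_0=0$ and $t_{N+1}=T'$.

We show by induction on $l\le N$ that there are grid times $t_l^h\to t_l$ with these properties:

- $X^h\to X$ uniformly on $[0,t_l]$, and $V^h(t_l^h)\to V(t_l+)$.
- For small $h$, the inactive coordinates rest at zero at time $t_l^h$, and the active ones lie on the side they occupy just after $t_l$.
- The arrivals before $t_l^h$ correspond one to one to the impacts up to $t_l$.

This is clear for $l=0$. Assume it for $l$. By (6) and Lemma 4.2(ii), the coordinates that have just crossed zero move away from it for a time independent of $h$. After that time, all active coordinates of $X$ are bounded away from zero up to any fixed $t<t_{l+1}$. Lemmas 2.1 and 4.2(iii)–(iv), applied up to the first new arrival, show that for small $h$ there is no arrival before $t$. They also show that positions and velocities converge up to $t$.

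If $l<N$, let $t\uparrow t_{l+1}$ and use Lemma 4.2(ii) coordinate by coordinate. The coordinates without an impact at $t_{l+1}$ have no arrival near that time, and their velocities converge there. Each coordinate with an impact has an arrival whose time tends to $t_{l+1}$ and whose speed tends to the incoming speed $s>0$.

This arrival is announced, because $a_h\to0$ and the steps have length at most $Mh=o(a_h^3)$. Its phase therefore tends to the corresponding $U_{ij}$, and Lemma 4.3 gives the outgoing state. Take $t_{l+1}^h$ two steps after the last of these arrivals. This completes the induction.

The argument for the last flight gives convergence on compact subsets of $[0,T')$. The paths are uniformly Lipschitz, so letting $T'\uparrow T\wedge\zeta$ proves the theorem. ∎

## 5 Errors and perturbations

The limit in Theorem 4.1 depends neither on the law of $\xi$ nor on $\sigma_h$. Nevertheless, the errors cannot be taken much smaller.

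**Theorem 5.1.** *Let $\sigma_h/\sqrt h\to0$, allowing $\sigma_h=0$. Suppose that the first contact of the free motion is an impact of a single coordinate $i$, at time $t_1$, with speed $s>\rho_{\rm out}-\rho_{\rm in}$. Then for every $T>t_1$, the paths $X^h$ do not converge in law in $C([0,T];\mathbb R^n)$ as $h\to0$.*

The condition on $s$ only says that a stop is not certain. It always holds when $\lambda_1=\lambda_2$.

*Proof.* Let $z^k(h)$ be the error-free sequence in which all trial values are accepted on $\Gamma(x^0)$ and the other coordinates stay zero. Each $z^k(h)$ is continuous in $h$. The estimates of Lemma 4.2 apply to this sequence. By Lemma 2.1, its positions and velocities converge to those of the free motion.

Hence, for small $h$, the sequence $\operatorname{sign}(x_i^0)z_i^k(h)-h\rho_{\rm in}^h$ first changes sign near $k=t_1/h$ and is strictly decreasing there. Let $\Theta(h)$ be the first zero of its linear interpolation in $k$. Then $\Theta$ is continuous and $h\Theta(h)\to t_1$. For each $u\in(0,1)$, the intermediate value theorem gives a sequence $h\to0$ along which $\Theta(h)-u$ is an integer.

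We may now choose $\delta_h=o(h)$. Apply the proof of Lemma 2.1 to the two recursions (7), with sums in place of integrals. On $G_h$, it shows that the positions and trial velocities of the two sequences differ by at most $C\delta_h=o(h)$ up to the first arrival. Along the chosen sequence, the first phase of Algorithm 1 therefore tends to $u$.

If $(s,u)$ is regular, Lemmas 4.2 and 4.3 give, on $G_h$ and for small fixed $\nu>0$,
$$\big|\,|X_i^h(t_1+\nu)|-\nu\,\Phi(s,u)\big|\le C\nu^2+o(1).$$
Since $s>\rho_{\rm out}-\rho_{\rm in}$, we have $\Phi(s,u)=\rho_{\rm in}+us$ for $u$ near $1$. Take two such values of $u$, and then take $\nu$ small. Along the two resulting sequences, $|X_i^h(t_1+\nu)|$ concentrates in disjoint closed intervals. ∎

## 6 Long-time behavior and examples

Impacts can create energy, so we first need a bound that is uniform in time.

**Lemma 6.1.** *If $f$ is strongly convex, then $\|X\|+\|V\|\le M_0$ on $[0,\zeta)$, with $M_0$ independent of the phases.*

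*Proof.* Let $K_i=\frac12(|V_i|-\rho)_+^2$ when coordinate $i$ moves away from zero, and $K_i=\frac12V_i^2$ otherwise. Put
$$H=f(X)+\sum_iK_i+\kappa\langle X,V\rangle.$$
By (6), no $K_i$ increases at an impact. The product $\langle X,V\rangle$ does not jump, since $X_i=0$ at an impact of coordinate $i$.

Between impacts, $K_i$ is a $C^1$ function of $V_i$ whose derivative differs from $V_i$ by at most $\rho$. Let $\mu$ be the modulus of strong convexity. Equation (4) gives
$$\frac d{dt}\Big(f(X)+\sum_iK_i\Big)\le-\gamma\|V\|^2+C(1+\|X\|+\|V\|),$$
$$\frac d{dt}\langle X,V\rangle\le\|V\|^2+(\gamma+\beta L)\|X\|\|V\|-\mu\|X\|^2+C\|X\|,$$
with constants independent of time. Write $R=\|X\|^2+\|V\|^2$. For small $\kappa>0$, there is $c>0$ such that $\dot H\le-cR+C$ and $cR-C\le H\le C(1+R)$. Hence $H$ and $R$ are bounded. ∎

**Theorem 6.1.** *Let $f$ be strongly convex and $\lambda_1\ne\lambda_2$. For every $\gamma>0$, $\beta\ge0$ and $\epsilon\ge0$, the total number of impacts has an exponential tail. Almost surely on $\{\zeta=\infty\}$, the path $X$ has finite length and converges to an $\epsilon$-local minimizer of (1).*

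*Proof.* By symmetry, assume $\rho_1>\rho_2$. Consider
$$\mathcal E=f(X)+\tfrac12\|V\|^2+\rho_1^2\|X_+\|_0.$$
It is bounded by Lemma 6.1 and nonincreasing between impacts. Treat simultaneous impacts one after another. Call an impact *favorable* if it is a stop or lowers $\mathcal E$ by at least $\rho_1^2/4$. A stop does not increase $\mathcal E$. Put $\nu=(\rho_1-\rho_2)/10$.

Suppose first that the coordinate comes from the positive side and $w<\rho_1+\nu$. The outgoing speed is $s$ or $w$. Hence $\mathcal E$ changes by at most $w^2/2-\rho_1^2<-\rho_1^2/4$.

Suppose next that it comes from the negative side and $w_0<w<w_0+\nu$, where $w_0=\max\{\rho_2,s-\rho_1\}$. If $w\le\rho_1$, it stops. Otherwise $w_0>\rho_1-\nu>\rho_2$, so $w_0=s-\rho_1$ and $s-w>0.9\rho_1$. The kinetic energy then falls by
$$\tfrac12(s-w)(s+w)>\tfrac12(0.9)(2.9)\rho_1^2>1.3\rho_1^2,$$
while the last term of $\mathcal E$ rises by $\rho_1^2$.

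Thus, given the past, every impact is favorable with probability at least $p=\min\{1,\nu/M_0\}$. There are at most $n$ stops and $\mathcal E$ is bounded. So there is a deterministic $N$ such that $N$ consecutive favorable impacts are impossible. Splitting the impacts into blocks of $N$ gives
$$\mathbb P(\text{at least }lN\text{ impacts})\le(1-p^N)^l.$$

On $\{\zeta=\infty\}$, the path is therefore eventually a free motion with some active set $I$. Along it,
$$\frac d{dt}\Big(f(X)+\tfrac12\|V\|^2\Big)\le-\gamma\|V\|^2-\epsilon\|V\|_1.$$
If $\epsilon>0$, then $V$ is integrable and $X$ has a limit $x^\infty$. Since $V$ is Lipschitz, $V\to0$. Applying (5) on $[t,t+1]$ and letting $t\to\infty$ gives $|\partial_if(x^\infty)|\le\epsilon$ for $i\in I\supseteq\Gamma(x^\infty)$.

If $\epsilon=0$, let $\bar x$ minimize $f$ among vectors supported in $I$. The computation in Lemma 6.1 applies to
$$f(X)-f(\bar x)+\tfrac12\|V\|^2+\kappa\langle X-\bar x,V\rangle,$$
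now without lower order terms. It shows that $(X,V)\to(\bar x,0)$ exponentially. ∎

For equal weights the behavior is different.

**Theorem 6.2.** *Let $\lambda_1=\lambda_2$.*

*(i) Almost surely, no impact is a stop. Under the hypotheses of Theorem 4.1, if $\zeta=\infty$ almost surely, then for every $T$,*
$$\mathbb P\big(x_i^{k-1}=x_i^k=0\ \text{ for some }i\in\Gamma(x^0)\text{ and }k\le T/h\big)\to0.$$

*(ii) Let $\epsilon=0$, $\Gamma(x^0)=[n]$ and $f(x)=\frac12\langle Q(x-x^*),x-x^*\rangle$, where $Q$ is symmetric and $x^*$ has a zero entry. Suppose that $(\gamma+\beta\mu)^2<4\mu$ for every eigenvalue $\mu$ of $Q$. Then, almost surely on $\{\zeta=\infty\}$, the path $X$ is bounded and does not converge.*

*Proof.* (i) Almost surely $w>\rho_{\rm in}=\rho_{\rm out}$, so (3) excludes stops. By Proposition 3.1, each active coordinate has finitely many zeros in $[0,T+1]$.

On $G_h$, two consecutive zeros before time $T$ force $X_i^h=0$ on $[T,T+1]$, by Lemma 4.2(iii). This defines a closed set of paths that has probability zero for $X$. Apply Theorem 4.1 with horizon $T+1$.

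(ii) Let $x_i^*=0$, and suppose that there are finitely many impacts. For large $t$, the function $X_i$ then has no zero. It is also a finite sum of terms $c\exp(-at)\cos(\omega t+\phi)$ with $\omega>0$.

After the slowest exponential present is factored out, the leading part is a nonzero almost periodic function of mean zero. Such a function takes values of both signs, bounded away from zero, at arbitrarily large times. This is a contradiction.

So some coordinate leaves zero infinitely often, each time with speed at least $\rho$. By Lemma 6.1, the path and its acceleration between impacts are bounded. The coordinate therefore travels a fixed positive distance each time. ∎

The following two examples can be solved exactly. Both have $n=1$ and $\beta=v^0=0$.

**Example 1.** Let $f(x)=\frac12(x-1)^2$, $\gamma=2$, $\epsilon=0$, $\lambda_1=1/8$, $\lambda_2=1/32$ and $x^0=1-\exp(1)/2$. The free motion
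$$X(t)=1-\tfrac12(1+t)\exp(1-t)$$
reaches zero at $t=1$ with speed $1/2$. Here $w$ is uniform on $(1/4,3/4)$, and a stop occurs when $w\le1/2$. Otherwise $X(1+t)=1-(1+(1-w)t)\exp(-t)$ increases to $1$.

Thus the limit process selects the local minimizer $0$ or the global minimizer $1$, each with probability $1/2$.

**Example 2.** Let $f(x)=x^2/2$, $0<\gamma<2$, $\lambda_1=\lambda_2$ and $x^0\ne0$. For $\epsilon=0$, a flight that leaves zero with speed $w$ returns with speed $qw$, where $q=\exp(-\pi\gamma/\sqrt{4-\gamma^2})$.

Suppose that $q\le2/3$ and the first incoming speed is at most $2\rho$. Then all impacts are kicks, and the outgoing speeds satisfy $w_{j+1}=\rho+qU_{j+1}w_j\le3\rho$. They converge in law to
$$\rho\,(1+qU_1+q^2U_1U_2+\cdots).$$

Small dry friction does not end the oscillation. After scaling, a flight depends on $\epsilon$ only through $\epsilon/w\le\epsilon/\rho$, or through $\epsilon/|x^0|$ for the first flight. By Lemma 2.1, all flights end in an impact when $\epsilon>0$ is small. Then $\zeta=\infty$ and the length is infinite. This is consistent with [1], whose condition on $\gamma$ excludes the present regime.

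## 7 Conclusion

We have determined the small step limit of extrapolated hard thresholding with dry friction and Hessian-driven damping. Under gradient errors that average out but dominate $\sqrt h$, the penalty acts through the random impact law (3). Under errors much smaller than $\sqrt h$, there is in general no limit. In the limit process, a coordinate can be stopped at zero only if the two weights differ, and any difference between them restores convergence for strongly convex losses.

Three cases remain open here:

- The limit theorem ends at the grazing time, which we have shown to be infinite only in Proposition 3.2 and the examples.
- We have not treated $\lambda_2=0$ or box constraints. Both lead to unilateral contact, where uniqueness can fail even for smooth forces [16].
- We have not determined when a random initial point can replace the gradient errors.
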